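# An inertial ADMM with an amplified multiplier for nonconvex minimax optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial ADMM of Hien and Papadimitriou for nonlinear coupling constraints scales the multiplier by a factor $\tau_1\le1$ before each ascent step. We ask what the method computes when $\tau_1>1$. Although all its subproblems are minimizations, it then solves a minimax problem in which an adversary violates the constraint at a quadratic price. With suitable parameters, we prove subsequential and global convergence for every price above a sharp threshold. Every smooth nonconvex–strongly concave coupling, with condition number $\kappa$, can be put in this form. This gives a single-loop method for minimax problems with an arbitrary lower semicontinuous regularizer, whose primal step has the optimal order $\kappa^{-1}$ instead of $\kappa^{-2}$. Under second-order smoothness in the maximization variable, it finds an $\varepsilon$-stationary pair in $O(\kappa\varepsilon^{-2}+\kappa^2\varepsilon^{-1})$ iterations, and in $O(\varepsilon^{-3})$ iterations in the concave case.

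## 1 Introduction

Our starting point is the problem
$$
\min_{x=(x_1,\dots,x_s),\;y}\ \Phi(x)+G(y)\quad\text{subject to}\quad h(x)+\mathcal By=0, \tag{1}
$$
where $\Phi(x)=F(x)+\sum_if_i(x_i)$. Here $F$ and $h$ are continuously differentiable, each $f_i$ is proper and lower semicontinuous, $G$ is $L$-smooth, and $\mathcal B$ is a matrix. We work under the following assumption.

**Assumption 1.**

- (i) For each $i$, the function $x_i\mapsto h_2(x):=\frac12\|h(x)\|^2$ is $l_i(x_{\ne i})$-smooth.
- (ii) $\sigma:=\lambda_{\min}(\mathcal B\mathcal B^\top)>0$, and $G$ is $\mu_G$-strongly convex on every translate of $\ker\mathcal B$.

Problem (1) then amounts to minimizing $\Phi(x)+\bar G(h(x))$, where $\bar G(z)=\min\{G(y):z+\mathcal By=0\}$ is $\bar L$-smooth for some $\bar L$. Two cases are worth keeping in mind.

- If $\mathcal B$ is invertible, the strong convexity requirement is void and we set $\mu_G=L$.
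- If $\mathcal B=-I$ and $h$ is multi-affine, Assumption 1 holds, $\bar G=G$ and $\bar L=L$. This covers the logistic matrix factorization problem of [10].

ADMM for nonlinear coupling constraints has been studied in [3, 6, 8, 10]. The method iADMMn of Hien and Papadimitriou [10] combines inertial block updates with the rule
$$
\omega^{k+1}=\tau_1\omega^k+\tau_2\beta\big(h(x^{k+1})+\mathcal By^{k+1}\big). \tag{2}
$$
In [10], as in the related schemes [9, 13, 20, 24], the factor in front of $\omega^k$ is at most one. We ask what happens if the multiplier is *amplified*, that is, if $\tau_1>1$.

The fixed points suggest an answer. Put
$$
\theta=1-\tau_1+\tau_2,\qquad \gamma=\frac{\theta\beta}{\tau_1-1}. \tag{3}
$$
At a fixed point of (2) with residual $r$, the effective multiplier $\omega+\beta r$ equals $-\gamma r$. For $\tau_1<1$ this is the multiplier of a quadratic penalty. For $\tau_1>1$ and $\theta>0$ the sign is reversed, and we obtain the stationarity conditions of
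$$
\min_x\ P(x):=\Phi(x)+\max_z\Big\{\bar G(z)-\frac\gamma2\|z-h(x)\|^2\Big\}. \tag{4}
$$
Problems of this type arise in adversarial training [19].

Convergence is less clear. Unlike saddle-point ADMM [12], iADMMn has no maximization subproblem. A large penalty does not help either. For fixed $\gamma$ and $\theta$, the increase caused by the multiplier step grows with $\beta$ as fast as the decrease provided by the $y$-step. We show that iADMMn nevertheless solves (4) for every $\gamma>\bar L$ (Theorems 1 and 2).

We then apply the method to the general problem
$$
\min_x\ Q(x):=f(x)+\max_v\,\{H(x,v)-\psi(v)\}. \tag{5}
$$
Here $H$ is $\ell$-smooth and $\mu$-strongly concave in $v$, $\psi$ is convex, $f$ is only lower semicontinuous, and $\kappa=\ell/\mu$.

When $f$ is zero or the indicator of a convex set, bounds of order $\kappa$ [23] and optimal rates [16, 25] are known. They rely on convexifying the problem in $x$ by a proximal term of size $\ell$, which is impossible for a general $f$. For nonconvex $f$, proximal descent–ascent converges with primal steps of order at most $\kappa^{-2}\ell^{-1}$ [5, 7]. The proximal gradient method on $Q$, with an accelerated inner loop as in [18], uses $\tilde O(\kappa^{3/2}\varepsilon^{-2})$ gradients, and $\tilde O(\varepsilon^{-7/2})$ in the concave case. These are the best gradient counts we know for general $f$. The order $\varepsilon^{-3}$ is known on manifolds when $H$ is linear in $v$ [22].

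Theorem 3 gives convergence with one gradient per iteration and a primal step of order $\kappa^{-1}\ell^{-1}$. If $v\mapsto\nabla H(x,v)$ has a Lipschitz Jacobian, it lowers the leading term to $O(\kappa\varepsilon^{-2})$. Corollary 1 gives $O(\varepsilon^{-3})$ in the concave case. These two bounds concern $\varepsilon$-stationary pairs (Definition 1), a weaker notion than a small subgradient of $Q$.

We use several earlier ideas. The reduced function $\bar G$ appears in the ADMM analysis of [21]. Proposition 3 is a dissipation inequality in the spirit of [15]. Majorizing a max function by adding a squared residual, and dualizing the inner problem, appear in [11]; see also [17]. The lifting in Section 4 rests on the double envelope of Lasry and Lions [14].

Section 2 collects preliminaries, Section 3 analyzes the method, Section 4 treats (5), and Section 5 concludes.

**Notations.** We write $\Delta a^k=a^k-a^{k-1}$, $\|a\|_W^2=\langle Wa,a\rangle$, and $x^{k,i}=(x_1^{k+1},\dots,x_i^{k+1},x_{i+1}^k,\dots,x_s^k)$. The limiting subdifferential is $\partial$. All spaces are Euclidean.

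## 2 Preliminaries

### 2.1 Block surrogates and the KŁ property

A *block surrogate* of $F$ is a continuous function $\hat u_i(x_i,x')$, continuously differentiable in $x_i$, such that $\hat u_i(x_i,x')\ge F(x_i,x'_{\ne i})$, with equality at $x_i=x_i'$. Its gradient at that point is therefore $\nabla_iF(x')$.

We use the Kurdyka–Łojasiewicz (KŁ) property in its uniform form [2, Lemma 6]. Suppose that a KŁ function $P$ vanishes on a compact set $\Omega$. Then there is a continuous concave $\varphi$, with $\varphi(0)=0$ and $\varphi'>0$, such that
$$\varphi'(P(x))\operatorname{dist}(0,\partial P(x))\ge1$$
whenever $x$ is close enough to $\Omega$ and $P(x)>0$ is small enough. Proper lower semicontinuous functions definable in an o-minimal structure are KŁ [1].

### 2.2 Reduced function and stationary point

Let $\mathcal B^+=\mathcal B^\top(\mathcal B\mathcal B^\top)^{-1}$, so that $\|\mathcal B^+\|=\sigma^{-1/2}$. Let $\Pi$ be the orthogonal projection onto $\ker\mathcal B$.

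The minimizer defining $\bar G(z)$ is $\bar y(z)=-\mathcal B^+z+\bar\zeta(z)$, where $\bar\zeta(z)\in\ker\mathcal B$ is determined by $\Pi\nabla G(\bar y(z))=0$. By strong monotonicity, $\bar\zeta$ is $L/(\mu_G\sqrt\sigma)$-Lipschitz. Danskin's theorem gives
$$\nabla\bar G(z)=-(\mathcal B^+)^\top\nabla G(\bar y(z)),$$
which is indeed Lipschitz.

Fix $\gamma>\bar L$. The function $J(z,u)=\bar G(z)-\frac\gamma2\|z-u\|^2$ is $(\gamma-\bar L)$-strongly concave in $z$. Denote its maximizer by $z^*(u)$ and its maximum by $G^\gamma(u)$. Then $P=\Phi+G^\gamma\circ h$, the map $z^*$ is Lipschitz, $\nabla G^\gamma(u)=\gamma(z^*(u)-u)$, and
$$
G^\gamma(u)\le J(z,u)+\frac{\|\nabla_zJ(z,u)\|^2}{2(\gamma-\bar L)},\qquad \|z-z^*(u)\|\le\frac{\|\nabla_zJ(z,u)\|}{\gamma-\bar L}. \tag{6}
$$

Put $T(z)=\gamma z-\nabla\bar G(z)$, $\kappa_\gamma=\gamma^2/(\gamma^2-\bar L^2)$ and $b=L/(\gamma\sigma)$. For two points $z,z'$, let $\Delta$ denote the difference of the values at these points, and define
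$$
N(z,z'):=\gamma^2\|\Delta z\|^2-\|\Delta\nabla\bar G\|^2\ \ge\ \frac{\gamma^2}{\kappa_\gamma}\|\Delta z\|^2. \tag{7}
$$
Let $\chi>0$ be any constant such that, for all $z,z'$,
$$
b^2\|\Delta T\|^2+\frac{2L^4}{\sigma\mu_G^2}\|\Delta\bar\zeta\|^2\le\chi^2N(z,z'). \tag{8}
$$
By (7) and the Lipschitz bounds, $\chi^2=\kappa_\gamma b^2(4+2L^4/\mu_G^4)$ is always admissible. In Section 4, $\chi$ will be an absolute constant.

**Definition 1** (see [11, Definition 2.5]). A pair $(x,v)$ is *$\varepsilon$-stationary* for (5) if
$$
\operatorname{dist}\big(0,\partial f(x)+\nabla_1H(x,v)\big)\le\varepsilon,\qquad \operatorname{dist}\big(0,\partial\psi(v)-\nabla_2H(x,v)\big)\le\varepsilon .
$$
It is *stationary* if this holds with $\varepsilon=0$. For $\mu>0$, a stationary pair satisfies $0\in\partial Q(x)$.

## 3 Algorithm description and convergence analysis

The analysis follows the usual three steps [2]: sufficient decrease of a Lyapunov function, a subgradient bound, and the KŁ property. The difficulty lies in the first step. Standard proofs bound $\|\Delta\omega^k\|$ by the triangle inequality and lose a constant factor, which we cannot afford when $\gamma$ is close to $\bar L$. We instead regard the multiplier as a moving average of $\nabla\bar G$ and charge all errors to the slack $N$. The resulting Lyapunov function lies above $P$, which also bounds it from below.

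### 3.1 Algorithm description and the NSDP

**Algorithm 1** (iADMMn [10]). Choose $x^{-1}=x^0\in\operatorname{dom}\Phi$, $y^0$ and $\omega^0$. For $k=0,1,\dots$:

1. For $i=1,\dots,s$, set $\bar x_i^k=x_i^k+\alpha_i^k\Delta x_i^k$ and let $x_i^{k+1}$ minimize
$$
\begin{aligned}
&f_i(x_i)+\hat u_i(x_i,x^{k,i-1})+\langle h(x_i,x^{k,i-1}_{\ne i}),\omega^k+\beta\mathcal By^k\rangle\\
&\qquad+\beta\langle\nabla_ih_2(\bar x_i^k,x^{k,i-1}_{\ne i}),x_i\rangle+\tfrac{\beta a_i^k}{2}\|x_i-\bar x_i^k\|^2 .
\end{aligned}\tag{9}
$$
2. Let $y^{k+1}$ minimize
$$
\langle\mathcal B^\top\omega^k+\nabla G(y^k),y\rangle+\tfrac\beta2\|h(x^{k+1})+\mathcal By\|^2+\tfrac L2\|y-y^k\|^2. \tag{10}
$$
3. Update $\omega$ by (2).

We assume that the minimum in (9) is attained. With $r=h(x)+\mathcal By$, the augmented Lagrangian is $\mathcal L_\beta=\Phi(x)+G(y)+\langle\omega,r\rangle+\frac\beta2\|r\|^2$. The following nearly sufficient decrease property (NSDP) does not involve the multiplier rule.

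**Proposition 1** ([10, Proposition 3]). *Let $l_i^k=l_i(x_{\ne i}^{k,i-1})$. If $a_i^k>l_i^k$, then*
$$
\mathcal L_\beta(x^{k,i},y^k,\omega^k)+\eta_i^k\|\Delta x_i^{k+1}\|^2\le\mathcal L_\beta(x^{k,i-1},y^k,\omega^k)+\nu_i^k\|\Delta x_i^k\|^2, \tag{11}
$$
*where $\eta_i^k=\beta(a_i^k-l_i^k)/4$ and $\nu_i^k=\beta(a_i^k+l_i^k)^2(\alpha_i^k)^2/(a_i^k-l_i^k)$. If $f_i+\hat u_i$ is convex in $x_i$, $h$ is affine in $x_i$ and $a_i^k=l_i^k$, then (11) holds with $\eta_i^k=\beta l_i^k/2$ and $\nu_i^k=(\alpha_i^k)^2\eta_i^k$.*

From now on $\tau_1>1$, $\theta>0$ and $\gamma>\bar L$. By (3), $\tau_1=1+\theta\beta/\gamma$ and $\tau_2=\theta(\beta+\gamma)/\gamma$. Define
$$
\begin{gathered}
z^k=-\mathcal By^k,\quad r^k=h(x^k)-z^k,\quad \lambda^{k+1}=\omega^k+\beta r^{k+1},\quad p^k=\tfrac{\gamma}{\beta+\gamma}\omega^k,\quad g^k=\nabla\bar G(z^k),\\
c^k=p^k+\gamma r^k,\qquad d^k=g^k-p^k,\qquad e^k=y^k-\bar y(z^k).
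\end{gathered}
$$
The last three vectors are errors that will tend to zero. Note that $c^k+d^k=\nabla_zJ(z^k,h(x^k))$.

Rule (2) reads $\omega^{k+1}=(1-\theta)\omega^k+\tau_2\lambda^{k+1}$. Hence
$$
\Delta p^{k+1}=\theta(\lambda^{k+1}-p^k),\qquad p^k+\gamma r^{k+1}=\frac{\Delta p^{k+1}}{\tau_1-1},\qquad c^{k+1}=\frac{\tau_1\Delta p^{k+1}}{\tau_1-1}. \tag{12}
$$
The optimality condition of (10) is $\nabla G(y^k)+L\Delta y^{k+1}+\mathcal B^\top\lambda^{k+1}=0$. Let $M=\frac L\gamma(\mathcal B\mathcal B^\top)^{-1}$, so that $\|M\|=b$. Applying $(\mathcal B^+)^\top$ and $\Pi$ gives
$$
\lambda^{k+1}=g^k+\gamma M\Delta z^{k+1}+E^k,\qquad \Pi y^{k+1}=\Pi y^k-\tfrac1L\Pi\nabla G(y^k), \tag{13}
$$
where $E^k=(\mathcal B^+)^\top(\nabla G(\bar y(z^k))-\nabla G(y^k))$ satisfies $\|E^k\|\le L\sigma^{-1/2}\|e^k\|$.

Finally, completing the square gives
$$
\hat{\mathcal L}^k:=\mathcal L_\beta(x^k,y^k,\omega^k)+\frac{\|\omega^k\|^2}{2(\beta+\gamma)}=\Phi(x^k)+G(y^k)-\frac\gamma2\|r^k\|^2+\frac{\beta+\gamma}{2\gamma^2}\|c^k\|^2. \tag{14}
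$$

### 3.2 Convergence analysis

Throughout this subsection, Assumption 1 holds and $\inf P>-\infty$. The parameters satisfy, for some $B_1\in(0,1)$ and $\tilde\eta>0$,
$$
\alpha_i^k\in[0,1],\qquad\sup_ka_i^k<\infty,\qquad\eta_i^k\ge\tilde\eta,\qquad\nu_i^{k+1}\le B_1\eta_i^k, \tag{15}
$$
$$
\theta\le\min\Big\{\frac14,\frac1{2b}\Big\},\qquad\delta:=1-16\theta^2\chi^2-\frac{4\tau_1\kappa_\gamma}{(\tau_1+1)^2}>0. \tag{16}
$$

**Remark 1.** Every $\gamma>\bar L$ is reachable. Take $\theta=\min\{\frac14,\frac1{2b},\frac1{8\chi}\}$ and $\tau_1\ge16\kappa_\gamma$, and determine $\beta,\tau_2$ from (3). Then $\delta\ge\frac12$.

Every $\tau_1>1$ is also allowed. For fixed $\theta\in(0,\frac14]$, condition (16) holds when $\beta$ is large, since then $\gamma\to\infty$, $\kappa_\gamma\to1$ and $b,\chi\to0$.

**Proposition 2.** *Let $A=\frac{\beta}{2\gamma^2}\big(\frac{\tau_1+1}{\tau_1-1}\big)^2$. Then*
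$$
\hat{\mathcal L}^{k+1}-\hat{\mathcal L}^k\le\sum_i\big(\nu_i^k\|\Delta x_i^k\|^2-\eta_i^k\|\Delta x_i^{k+1}\|^2\big)-\frac\beta2\|\Delta z^{k+1}\|^2+A\|\Delta p^{k+1}\|^2. \tag{17}
$$

*Proof.* The sum comes from (11). Up to a constant, (10) majorizes $\mathcal L_\beta(x^{k+1},\cdot,\omega^k)$ and is exact at $y^k$. Its Hessian is $LI+\beta\mathcal B^\top\mathcal B$, so the $y$-step decreases $\mathcal L_\beta$ by at least $\frac\beta2\|\Delta z^{k+1}\|^2$.

By (12), the multiplier step increases the right side of (14) by $\frac{\beta+\gamma}{2\gamma^2}\cdot\frac{\tau_1+1}{\tau_1-1}\|\Delta p^{k+1}\|^2$. It remains to note that $\frac{\beta+\gamma}\beta=1+\frac\theta{\tau_1-1}\le\frac{\tau_1+1}{\tau_1-1}$. ∎

The next proposition is the key estimate. Let $W=(\theta^{-1}I-M)^{-1}$, so that $\theta I\preceq W\preceq2\theta I$. Set
$$
S^k=\|d^k\|_W^2+\frac{32\theta^2L^3}{\sigma\mu_G}\|e^k\|^2,\qquad N^{k+1}=N(z^k,z^{k+1}).
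$$

**Proposition 3.** *For all $k\ge0$,*
$$
\|\Delta p^{k+1}\|^2+S^{k+1}-S^k\le\gamma^2\|\Delta z^{k+1}\|^2-(1-16\theta^2\chi^2)N^{k+1}-\frac{16\theta^2L^2}\sigma\|e^k\|^2. \tag{18}
$$

*Proof.* All differences are taken between $k$ and $k+1$. Put $\xi=E^k+M\Delta T$. Since $\gamma\Delta z=\Delta g+\Delta T$ and $\Delta g=\Delta p+\Delta d$, relations (12) and (13) give
$$
\theta^{-1}\Delta p=d^k+M\Delta p+M\Delta d+\xi .
$$
Equivalently, $Wd^k=\Delta p-WM\Delta d-W\xi$. Therefore
$$
\|d^{k+1}\|_W^2-\|d^k\|_W^2=2\langle\Delta p,\Delta d\rangle-2\langle WM\Delta d,\Delta d\rangle-2\langle W\xi,\Delta d\rangle+\|\Delta d\|_W^2 .
$$
Here $WM\succeq0$, $W\preceq\frac12I$, and $-2\langle W\xi,\Delta d\rangle\le\frac12\|\Delta d\|^2+8\theta^2\|\xi\|^2$. The right side is thus at most
$$
2\langle\Delta p,\Delta d\rangle+\|\Delta d\|^2+8\theta^2\|\xi\|^2\le\|\Delta g\|^2-\|\Delta p\|^2+16\theta^2\Big(\frac{L^2}\sigma\|e^k\|^2+b^2\|\Delta T\|^2\Big).
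$$

The second relation in (13) is a gradient step on $\ker\mathcal B$ for a $\mu_G$-strongly convex, $L$-smooth function with minimizer $\bar\zeta(z^k)$. Hence $\|e^{k+1}\|\le(1-\mu_G/L)\|e^k\|+\|\Delta\bar\zeta\|$. By convexity of the square,
$$
\|e^{k+1}\|^2-\|e^k\|^2\le-\frac{\mu_G}L\|e^k\|^2+\frac L{\mu_G}\|\Delta\bar\zeta\|^2 .
$$
Multiply this by $32\theta^2L^3/(\sigma\mu_G)$ and add it to the previous estimate. Then (8) and $\|\Delta g\|^2=\gamma^2\|\Delta z\|^2-N^{k+1}$ give (18). ∎

Our Lyapunov sequence is
$$
V^k=\hat{\mathcal L}^k+A\Big(1+\frac\delta{2\kappa_\gamma}\Big)S^k+B_1\sum_i\eta_i^{k-1}\|\Delta x_i^k\|^2,
$$
where the last sum is zero for $k=0$.

**Proposition 4.** *For all $k\ge0$,*
$$
V^k-V^{k+1}\ge(1-B_1)\tilde\eta\|\Delta x^{k+1}\|^2+\frac{A\delta}2\Big(N^{k+1}+\frac{\|\Delta p^{k+1}\|^2}{\kappa_\gamma}\Big)+\frac{16A\theta^2L^2}\sigma\|e^k\|^2. \tag{19}
$$

*Proof.* Add $A(1+\frac{\delta}{2\kappa_\gamma})$ times (18) to (17), and use (15). We have $A\gamma^2-\frac\beta2=A\gamma^2\frac{4\tau_1}{(\tau_1+1)^2}$. So the terms in $\Delta z^{k+1}$ and $N^{k+1}$ add up to at most
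$$
A\Big(\frac{4\tau_1}{(\tau_1+1)^2}+\frac\delta{2\kappa_\gamma}\Big)\gamma^2\|\Delta z^{k+1}\|^2-A(1-16\theta^2\chi^2)N^{k+1}.
$$
By (7) and (16), this is at most $-\frac{A\delta}2N^{k+1}$. ∎

**Lemma 1.** *We have $V^k\ge P(x^k)$ for all $k\ge0$.*

*Proof.* Let $m_1=\frac{\beta+\gamma}{2\gamma^2}$ and $m_2=A\theta$. By (14), the inequality $G(y^k)\ge\bar G(z^k)$, and Cauchy–Schwarz,
$$
V^k-\Phi(x^k)-J(z^k,h(x^k))\ge m_1\|c^k\|^2+m_2\|d^k\|^2\ge\frac{\|c^k+d^k\|^2}{1/m_1+1/m_2}.
$$
From $\delta>0$ we get $\bar L/\gamma<(\tau_1-1)/(\tau_1+1)$. Since $\theta\le1<\tau_1$,
$$
\frac1{m_1}+\frac1{m_2}\le\frac{2\gamma}{\tau_1}+\frac{2\gamma(\tau_1-1)}{(\tau_1+1)^2}\le\frac{4\gamma}{\tau_1+1}<2(\gamma-\bar L).
$$
The claim follows from (6). ∎

Let $\Gamma_k=(V^k-V^{k+1})^{1/2}$. The multiplier seen by the $x$-step is
$$\tilde\lambda^k:=\omega^{k-1}+\beta\big(h(x^k)+\mathcal By^{k-1}\big)=\lambda^k+\beta\Delta z^k .$$

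**Proposition 5.** *We have $\sum_k\Gamma_k^2<\infty$. The vectors $\Delta x^{k+1}$, $\Delta y^{k+1}$, $\Delta\omega^{k+1}$, $c^{k+1}$, $d^k$ and $e^k$ are $O(\Gamma_k)$, and*
$$
\|z^k-z^*(h(x^k))\|+\|\tilde\lambda^k-\nabla G^\gamma(h(x^k))\|=O(\Gamma_{k-1}+\Gamma_k). \tag{20}
$$

*Proof.* Summability follows from Lemma 1. By (19) and (7), the vectors $\Delta x^{k+1}$, $\Delta z^{k+1}$, $\Delta p^{k+1}$ and $e^k$ are $O(\Gamma_k)$. The others are covered by (12), by $\|\Pi\Delta y^{k+1}\|\le\|e^k\|$, and by
$$d^k=\theta^{-1}\Delta p^{k+1}-\gamma M\Delta z^{k+1}-E^k .$$
The first term of (20) is then bounded by (6). For the second, use
$$
\tilde\lambda^k-\nabla G^\gamma(h(x^k))=\beta\Delta z^k+(\theta^{-1}-1)\Delta p^k+c^k+\gamma\big(z^k-z^*(h(x^k))\big).\qquad∎
$$

**Theorem 1 (Subsequential convergence).** *Let Assumption 1 hold, $\tau_1>1$, $\gamma>\bar L$ and $\inf P>-\infty$, and let the parameters satisfy (15) and (16). Then $z^k-z^*(h(x^k))\to0$. If $x^{k_j}\to x^*$, then $P(x^{k_j})\to P(x^*)$ and $0\in\partial P(x^*)$.*

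*Proof.* The first claim is contained in (20). By Proposition 5, the points $x^{k_j-1}$, $x^{k_j-2}$ and $\bar x^{k_j-1}$ also tend to $x^*$, and
$$
\omega^{k_j-1}+\beta\mathcal By^{k_j-1}\to\nabla G^\gamma(h(x^*))-\beta h(x^*).
$$
Lemma 1 and lower semicontinuity give $x^*\in\operatorname{dom}\Phi$.

Compare $x_i^{k_j}$ with $x_i^*$ in (9) at iteration $k_j-1$. This yields $\limsup_jf_i(x_i^{k_j})\le f_i(x_i^*)$. Hence $f_i(x_i^{k_j})\to f_i(x_i^*)$ and $P(x^{k_j})\to P(x^*)$.

Now compare $x_i^{k_j}$ with an arbitrary $x_i$, along a subsequence on which $a_i^{k_j-1}$ converges. In the limit, $x_i^*$ minimizes the limit of (9). Since $\nabla_ih_2=\nabla_ih^\top h$, Fermat's rule reads
$$
0\in\partial f_i(x_i^*)+\nabla_iF(x^*)+\nabla_ih(x^*)^\top\nabla G^\gamma(h(x^*)).
$$
These inclusions, for $i=1,\dots,s$, say that $0\in\partial P(x^*)$. ∎

**Theorem 2 (Global convergence).** *In the setting of Theorem 1, suppose that $\{x^k\}$ is bounded, that $P$ is KŁ, and that $\nabla F$, $\nabla h$ and $\nabla_{x_i}\hat u_i(\cdot,\cdot)$ are locally Lipschitz. Then $\{(x^k,y^k,\omega^k)\}$ has finite length. Its limit satisfies $0\in\partial P(x^*)$, and $-\mathcal By^*$ attains the maximum in (4).*

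We comment on the hypotheses before giving the proof.

- If $P$ is coercive, then $\{x^k\}$ is bounded, because $P(x^k)\le V^0$.
- If the data are definable in one o-minimal structure, then so is $P$. This includes logistic matrix factorization.
- The condition $\gamma>\bar L$ cannot be relaxed. Let $G(y)=Ly^2/2$, $\mathcal B=-1$, $h(x)=x$, and let $\Phi$ be the indicator of $\{1\}$. Then (12) and (13) give
$$\Delta p^{k+1}=\frac{\theta\beta}{L+\beta}\Big(\frac{L-\gamma}\gamma p^k+L\Big).$$
For $0<\gamma\le L$ and $p^0=0$, the multiplier diverges for all $\beta,\theta>0$.

*Proof of Theorem 2.* By Proposition 5, $\{(y^k,\omega^k)\}$ is bounded too. Shift $\Phi$ so that $V^k\downarrow0$. We may assume $V^k>0$ for all $k$, since otherwise the iterates are eventually constant. Put $\Lambda_k=\Gamma_{k-2}+\Gamma_{k-1}+\Gamma_k$, and let $C$ be a large constant.

*Comparison of $V^k$ and $P$.* Since $\nabla G(\bar y(z^k))\perp e^k$, we have $G(y^k)\le\bar G(z^k)+\frac L2\|e^k\|^2$. Together with $J\le G^\gamma$, (14) and Proposition 5, this gives
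$$0\le V^k-P(x^k)\le C\Lambda_k^2 .$$
Thus $P(x^k)\to0$. By Theorem 1, $P$ vanishes on the compact set of limit points of $\{x^k\}$.

*Boundedness of subgradient.* Write the optimality condition of (9) at iteration $k-1$. Every point at which a gradient is evaluated lies within $\|\Delta x^k\|+\|\Delta x^{k-1}\|$ of $x^k$. Local Lipschitz continuity gives
$$\operatorname{dist}\big(0,\partial\Phi(x^k)+\nabla h(x^k)^\top\tilde\lambda^k\big)=O(\Lambda_k).$$
By (20), $\operatorname{dist}(0,\partial P(x^k))\le C\Lambda_k$.

*Use of the KŁ property.* Let $k$ be large. If $P(x^k)\ge V^k/2$, then $C\varphi'(V^k/2)\Lambda_k\ge1$. Otherwise $V^k\le2C\Lambda_k^2$. In both cases, the concave function $\tilde\varphi(t)=2C\varphi(t/2)+2\sqrt{2Ct}$ satisfies $\tilde\varphi'(V^k)\Lambda_k\ge1$. Hence $\Gamma_k^2\le\Lambda_k\big(\tilde\varphi(V^k)-\tilde\varphi(V^{k+1})\big)$, and
$$
\Gamma_k\le\tfrac14\Lambda_k+\tilde\varphi(V^k)-\tilde\varphi(V^{k+1}).
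$$
Summation gives $\sum_k\Gamma_k<\infty$. Proposition 5 and Theorem 1 complete the proof. ∎

## 4 Complexity results for minimax problems

We now turn to (5).

**Assumption 2.** The function $f$ is proper and lower semicontinuous, and $\psi$ is proper, closed and convex. On the whole space, $H$ is $\ell$-smooth and $\mu$-strongly concave in $v$. Moreover, $\inf Q>-\infty$.

Let $\rho$ be a Lipschitz constant of the Jacobian of $v\mapsto\nabla H(x,v)$, uniform in $x$. We set $\rho=\infty$ if there is none.

Fix $\gamma=4\ell$. We use (1) with one block $X=(x,w)$, with $y=(z_1,v,\zeta)$, and with
$$
\begin{gathered}
F=0,\qquad\Phi(X)=f(x)+\psi^*(-\gamma w)+\tfrac\gamma2\|w\|^2,\qquad h(X)=X,\qquad\mathcal By=-(z_1,v),\\
G(y)=H(\zeta,v)+\tfrac\gamma2\|\zeta-z_1\|^2+\tfrac\gamma2\|v\|^2 .
\end{gathered}\tag{21}
$$
Assumption 1 holds with $l_1=\sigma=1$, $L=9\ell$ and $\mu_G=3\ell$. Note that $\gamma<L$, so it is essential that Section 3 requires only $\gamma>\bar L$.

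For $z=(z_1,v)$, write $D=(D_1,D_2)=\nabla H(\bar\zeta(z),v)$. The optimality condition for $\bar\zeta$ gives
$$
\gamma z_1=\gamma\bar\zeta+D_1,\qquad\nabla\bar G(z)=(D_1,\gamma v+D_2),\qquad T(z)=(\gamma\bar\zeta,-D_2). \tag{22}
$$

**Lemma 2.** *For the data (21), we may take $\bar L<\gamma$ with $\kappa_\gamma=5\kappa$, and $\chi=17$. Moreover, $\|\Delta T\|^2\le3N$, and*
$$
P(x,w)=f(x)+\psi^*(-\gamma w)+\max_v\{H(x,v)+\gamma\langle w,v\rangle\}\ \ge\ Q(x). \tag{23}
$$

*Proof.* Take $z,z'$, with corresponding points $(\zeta,v)$ and $(\zeta',v')$, where $\zeta=\bar\zeta(z)$ and $\zeta'=\bar\zeta(z')$. Let
$$
U_1=H(\zeta,v)-H(\zeta,v')+\langle\nabla_2H(\zeta,v),v'-v\rangle .
$$
Let $U_2$ be the same expression with the two points exchanged, and set $Z=\ell^2\|\Delta\zeta\|^2+\ell(U_1+U_2)$.

Strong concavity gives $U_j\ge\frac\mu2\|\Delta v\|^2$, so
$$Z\ge\ell\mu\|(\Delta\zeta,\Delta v)\|^2 .$$
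Concavity and smoothness give $\|\nabla_2H(\zeta,v')-\nabla_2H(\zeta,v)\|^2\le2\ell U_1$, and likewise for $U_2$. Hence $\|\Delta D_2\|^2\le4\ell U_j+2\ell^2\|\Delta\zeta\|^2$ for $j=1,2$. Averaging yields $\|\Delta D_2\|^2\le2Z$.

Next, add the inequality
$$H(\zeta',v)-H(\zeta,v)-\langle\nabla_1H(\zeta,v),\zeta'-\zeta\rangle\ge-\tfrac\ell2\|\Delta\zeta\|^2$$
to its exchanged version, and add $U_1+U_2$ to both sides. The function values on the left cancel, leaving
$$
\langle\Delta D_1,\Delta\zeta\rangle-\langle\Delta D_2,\Delta v\rangle\ge U_1+U_2-\ell\|\Delta\zeta\|^2 .
$$
By (22) and $\gamma=4\ell$,
$$
N=\gamma^2\|\Delta\zeta\|^2+2\gamma\big(\langle\Delta D_1,\Delta\zeta\rangle-\langle\Delta D_2,\Delta v\rangle\big)-\|\Delta D_2\|^2\ge8Z-2Z=6Z .
$$
Also $\gamma\|\Delta z\|\le5\ell\|(\Delta\zeta,\Delta v)\|$, so $\gamma^2\|\Delta z\|^2\le25\kappa Z\le5\kappa N$. Thus $\bar L^2=\gamma^2(1-\frac1{5\kappa})$ is admissible.

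Further, $\|\Delta T\|^2\le18Z\le3N$ and $\ell^2\|\Delta\zeta\|^2\le N/6$. The left side of (8) is therefore at most $(3\cdot\frac{81}{16}+243)N\le17^2N$.

Finally, $z^*(X)$ solves $T(z)=\gamma X$, that is, $\bar\zeta=x$ and $\nabla_2H(x,v)=-\gamma w$. Substitution gives the equality in (23). The inequality is Fenchel–Young. ∎

We run Algorithm 1 on (21) with $\hat u_1=0$ and
$$
\theta=\tfrac1{100},\quad\tau_1=1+80\kappa,\quad\tau_2=\theta+80\kappa,\quad\beta=32000\,\kappa\ell,\quad a_1^k=2,\quad\alpha_1^k\in[0,\tfrac1{12}]. \tag{24}
$$
These constants are not optimized. Conditions (15) and (16) hold with $\tilde\eta=\beta/4$, $B_1=1/4$ and $\delta>1/4$.

Each iteration uses one gradient of $H$, one proximal step on $f$ of length $1/(2\beta)$, and, by Moreau's identity, one proximal step on $\psi$. The step on $f$ exists because $Q$ is bounded below and the max function in (5) is $2\kappa\ell$-smooth.

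To initialize, choose $x^0\in\operatorname{dom}f$ and $v^0,w^0$ with $-\gamma w^0\in\partial\psi(v^0)$. Set
$$\zeta^0=x^0,\qquad z_1^0=x^0+\gamma^{-1}\nabla_1H(x^0,v^0),\qquad\omega^0=-(\beta+\gamma)r^0 .$$
The initial gap is
$$
\mathcal E=Q(x^0)-\inf Q+\mu^{-1}\|\nabla_2H(x^0,v^0)+\gamma w^0\|^2 .
$$
The output pairs are $(x^{k+1},\hat v^{k+1})$, where
$$
(\pi_1^{k+1},\pi_2^{k+1})=\pi^{k+1}=\tilde\lambda^{k+1}+\beta(X^{k+1}-\bar X^k),\qquad\hat v^{k+1}=w^{k+1}+\gamma^{-1}\pi_2^{k+1}.
$$

**Theorem 3.** *Let Assumption 2 hold, and run Algorithm 1 as above.*

*(i) If $Q$ is coercive, then $\{(x^k,v^k)\}$ is bounded and all its limit points are stationary pairs. If, in addition, $f,\psi,H$ are definable in one o-minimal structure, then the sequence converges.*

*(ii) For every $\varepsilon>0$, the pair $(x^k,\hat v^k)$ is $\varepsilon$-stationary for some*
$$
k=O\Big(1+\frac{\kappa\ell\mathcal E}{\varepsilon^2}+\kappa^2\min\Big\{\frac{\rho\,\mathcal E}{\ell\varepsilon},\ \frac{\ell\mathcal E}{\varepsilon^2}\Big\}\Big),
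$$
*where the implied constant is absolute.*

*Proof.* (i) On a sublevel set of $P$, the variable $x$ is bounded by (23). So is $w$, since $\psi^*$ has an affine minorant and the maximum in (23) is at least $H(x,0)+\frac1{2\ell}\|\nabla_2H(x,0)+\gamma w\|^2$. Thus $P$ is coercive.

At a limit point, Theorem 1 gives $\nabla_2H(x,v)=-\gamma w$ and $0\in\partial P(x,w)$. By (23), the latter means $0\in\partial f(x)+\nabla_1H(x,v)$ and $-\gamma w\in\partial\psi(v)$. So $(x,v)$ is stationary. In the definable case, Theorem 2 gives convergence.

(ii) All constants below are absolute. The initialization gives $c^0=0$, $e^0=0$, $\|d^0\|=\|\nabla_2H(x^0,v^0)+\gamma w^0\|$, and
$$\hat{\mathcal L}^0=f(x^0)+H(x^0,v^0)-\psi(v^0)\le Q(x^0).$$
Since $A=O(1/\mu)$, we get $V^0-\inf P=O(\mathcal E)$. Put $R_k^2=\beta(V^{k-1}-V^{k+1})$. By Lemma 1,
$$
\min_{1\le k\le K}R_k^2=O(\kappa\ell\mathcal E/K). \tag{25}
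$$

Fix $k\ge1$ and let $t=\beta/\gamma=8000\kappa$. Differences are taken between $k$ and $k+1$, and $a\approx a'$ means $\|a-a'\|=O(R_k)$. Since $\beta A\ge t^2/2$, inequality (19), Lemma 2 and (7) give
$$
\beta(X^{k+1}-\bar X^k)\approx0,\quad t\Delta T\approx0,\quad\sqrt\kappa\,\ell\Delta z\approx0,\quad\Delta p\approx0,\quad\ell e^k\approx0. \tag{26}
$$

The optimality condition of (9) is $-\pi^{k+1}\in\partial\Phi(X^{k+1})$. Equivalently,
$$-\pi_1^{k+1}\in\partial f(x^{k+1}),\qquad-\gamma w^{k+1}\in\partial\psi(\hat v^{k+1}).$$
It therefore suffices to bound
$$
\operatorname{res}_k=\big\|\nabla H(x^{k+1},\hat v^{k+1})-(\pi_1^{k+1},-\gamma w^{k+1})\big\| .
$$

By (12), (13) and (26), we have $\lambda^{k+1}\approx g^k\approx p^k\approx-\gamma r^{k+1}$. Hence
$$\gamma X^{k+1}\approx T(z^k),\qquad\pi^{k+1}\approx g^k+\beta\Delta z .$$
Insert (22) and use $t\Delta T=(t\gamma\Delta\bar\zeta,-t\Delta D_2)\approx0$. This gives
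$$
(\pi_1^{k+1},-\gamma w^{k+1})\approx D^k+t\Delta D,\qquad\gamma\,(x^{k+1},\hat v^{k+1})\approx\gamma\,(\bar\zeta(z^k),v^k+t\Delta v). \tag{27}
$$

Let $j(\tau)=\nabla H(\bar\zeta(z^k),v^k+\tau\Delta v)$. Then $D^k=j(0)$. Also $t\Delta D\approx t(j(1)-j(0))$, because $t\ell\Delta\bar\zeta\approx0$. By (27),
$$
\operatorname{res}_k\le O(R_k)+\big\|j(t)-j(0)-t(j(1)-j(0))\big\| .
$$
The last norm is at most $2t\ell\|\Delta v\|$ by smoothness. When $\rho<\infty$, it is also at most $\rho t^2\|\Delta v\|^2$ by Taylor's formula. With (26),
$$
\operatorname{res}_k=O\big(R_k+\min\{\sqrt\kappa\,R_k,\ \rho\kappa R_k^2/\ell^2\}\big).
$$
The claim now follows from (25). ∎

Relation (27) explains the gain. The amplified multiplier makes the $x$-step respond to a gradient extrapolated a number of iterations ahead that is of order $\kappa$. This compensates for the lag of $v$. Classical primal–dual methods such as [4] extrapolate by one iteration.

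**Remark 2 (step sizes).** Let $H(x,v)=\ell\langle x,v\rangle-\frac\mu2\|v\|^2$, which is $2\ell$-smooth. Let $\psi=0$, and let $f$ be the indicator of the unit sphere.

- *The order $(\kappa\ell)^{-1}$ is optimal.* At every stationary pair, $\nabla_1H=\kappa\ell x$. A proximal gradient step longer than $1/(\kappa\ell)$ sends $x$ to $-x$, even with exact inner maximization.
- *Alternating descent–ascent cannot use steps of this order.* In the plane $\mathbb C$, take steps $\eta_x,\eta_v<1/\ell$ with $\eta_x>\eta_v/\kappa^2$, and put $q=1-\eta_v\mu$. There is a unit number $\varsigma\ne1$ with $|\varsigma-q|^2=\eta_x\eta_v\ell^2$. Let $x_k=\varsigma^k$ and $v_k=\eta_v\ell\varsigma^{k+1}/(\varsigma-q)$. Then $x_k-\eta_x\ell v_k=qx_{k+1}$ and $v_{k+1}=qv_k+\eta_v\ell x_{k+1}$. This is a run of the method that rotates forever.

**Corollary 1 (concave case).** *Let Assumption 2 hold with $\mu=0$, let $\rho<\infty$, and let $\operatorname{dom}\psi$ have diameter at most $\mathcal D$. Put $\mathcal E_0=Q(x^0)-\inf Q$. For $0<\varepsilon\le\ell\mathcal D$, an $\varepsilon$-stationary pair can be found with*
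$$
O\big((\ell+\rho\mathcal D)\,\ell\mathcal D\,(\mathcal E_0+\varepsilon\mathcal D)\,\varepsilon^{-3}\big)
$$
*gradient and proximal evaluations.*

*Proof.* Fix $v_c\in\operatorname{dom}\psi$, and replace $H$ by $H-\frac\mu2\|v-v_c\|^2$ with $\mu=\varepsilon/(2\mathcal D)$. The new function is $2\ell$-smooth, has the same $\rho$, and has $\kappa=4\ell\mathcal D/\varepsilon$. Its $\varepsilon/2$-stationary pairs are $\varepsilon$-stationary for (5). The function $Q$ changes by at most $\varepsilon\mathcal D/4$.

Proximal gradient ascent in $v$ at $x^0$ is a $(1-1/\kappa)$-contraction. So $O(\kappa\log\kappa)$ steps from $v_c$ give $v^0,w^0$ with $-\gamma w^0\in\partial\psi(v^0)$ and $\|\nabla_2H(x^0,v^0)+\gamma w^0\|\le\varepsilon$. Then $\mathcal E\le\mathcal E_0+O(\varepsilon\mathcal D)$, and Theorem 3(ii) gives the stated bound. That bound is at least of order $\kappa^2$, so it absorbs the initial steps. ∎

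## 5 Conclusion

The factor $\tau_1$ in iADMMn determines which problem is solved. A discount gives a quadratic penalty, $\tau_1=1$ gives the constrained problem, and amplification gives the minimax problem (4). With suitable parameters, the amplified method converges for every $\gamma>\bar L$. Through the lifting (21), it solves nonconvex–strongly concave problems with an arbitrary lower semicontinuous regularizer, using primal steps of optimal order.

The improved iteration bounds require $\rho<\infty$. We do not know whether another method attains them without this condition, or whether the factor $\kappa$ is optimal among all first-order methods.
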